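# Sequentially Doubly Robust Training-Set Conditional Prediction Bounds with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si and Qiu (2025) calibrate lower prediction bounds for a right-censored survival time with a one-step estimator of coverage. They prove that this estimator is efficient, uniformly over a family of bounds, when the survival and censoring fits are consistent and their cross integrated error is $o_p(n^{-1/2})$. For bounded hazards, we obtain the same expansion and the same training-set conditional guarantee without assuming that this error is small. It suffices that the censoring hazard can be learned before some time $t_*$ and the event hazard after it. The time $t_*$ is unknown, and elsewhere each hazard is an arbitrary bounded measurable function, so both of the user's learners may be inconsistent. The required Kullback–Leibler rate from $m$ observations is $o_p(m^{-1/2}/\log m)$. We show that the order of the two time windows is necessary and that $o_p$ cannot be replaced by $O_p$. The estimator has exponential cost in general, so the results concern what is statistically attainable.

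## 1 Introduction

A lower prediction bound (LPB) gives a time that a new subject will outlive with a prescribed probability. Calibrating it is difficult under right censoring, because the data do not always reveal whether a subject outlived the bound.

Candès et al. (2023) and Gui et al. (2024) developed conformal LPBs for fully observed censoring times. Sesia and Svetnik (2024), Farina et al. (2025) and Wang et al. (2026) allow general right censoring and control coverage up to a vanishing error. Si and Qiu (2025) instead attain the nominal coverage itself, with asymptotically prescribed confidence. Their main result, Theorem 2, is a uniform efficient expansion of a one-step estimator. Its key assumption, their Condition A4, is that a cross integrated error of the two nuisance fits (Ying, 2023) is $o_p(n^{-1/2})$.

Consistency needs much less. It is enough that an appropriate nuisance be correct at each time, a property known as sequential double robustness (Luedtke et al., 2017; see Westling et al., 2024, for continuous time). Robust *inference* is harder. Díaz (2019) and van der Laan et al. (2024) obtain it when one whole nuisance function is estimated well, under further conditions linking the fits and their errors. Zhang et al. (2021) obtain sequentially robust inference for discrete treatment stages in sparse parametric models. Balancing methods relax the requirements on one nuisance when the other is well approximated by a known class (Hirshberg and Wager, 2021; Pham et al., 2023; Gu et al., 2026).

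In this paper, we show that efficiency itself can be made sequentially doubly robust in continuous time. We subtract two corrections from the one-step estimator. One uses the censoring residuals and the other uses the event residuals. Each becomes exactly zero on the time window where it cannot be trusted, so the switching time is never estimated. The estimator also remains efficient under the usual product condition on the two hazard errors.

The construction draws on second-order bias correction (Robins et al., 2008), minimum-dispersion approximate balancing (Zubizarreta, 2015) and generic chaining (Talagrand, 2014). Producing a cover by running a learner on artificial data is an idea of Hopkins et al. (2024), related to the link between rates and entropy in Yang and Barron (1999). Our results do not contradict the structure-agnostic lower bounds of Balakrishnan et al. (2023), which give the statistician only one fit of each nuisance.

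Section 2 fixes the setting and Section 3 describes the method. Section 4 states the guarantees and a matching impossibility result. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Right-censored data

Let $W\in\mathbb R^p$ be a covariate vector, $T$ a survival time and $C$ a censoring time, with joint law $P_0$. We observe independent copies of $O=(W,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. Time is scaled so that the prediction horizon is $1$. For a known $B\ge1$, let $\mathcal H$ be the set of Borel functions $[0,1]\times\mathbb R^p\to[0,B]$. We assume the following throughout.

**Condition 1.** $T$ and $C$ are independent given $W$.

**Condition 2.** On $[0,1]$, the conditional survival functions of $T$ and $C$ are
$$S_0(t\mid w)=e^{-\int_0^t\lambda_0^T(s,w)\,ds},\qquad G_0(t\mid w)=e^{-\int_0^t\lambda_0^C(s,w)\,ds},$$
with $\lambda_0^T,\lambda_0^C\in\mathcal H$.

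Write $R(t)=1\{Y\ge t\}$, $N^T(t)=1\{Y\le t,\Delta=1\}$ and $N^C(t)=1\{Y\le t,\Delta=0\}$. Then $r_0(t\mid W):=E_0[R(t)\mid W]$ equals $S_0G_0$ and is at least $e^{-2B}$. For $a\in\{T,C\}$, the process with increments $dM^a=dN^a-R\lambda_0^a\,dt$ is a martingale. We often suppress the argument $W$. For an interval $J$, put $\|h\|_J^2=E_0\int_Jh(t,W)^2dt$, and let $\|h\|=\|h\|_{[0,1]}$.

### 2.2 Lower prediction bound

The data are split into a calibration set of even size $n$, with empirical measure $P_n$, and a training set of size proportional to $n$. The training set yields functions $L_\tau:\mathbb R^p\to[0,1]$, $\tau\in[0,1]$, that are non-decreasing in $\tau$. The capped fitted quantiles of Si and Qiu are one example.

The coverage of $L$ is $\Psi(P_0;L)=E_0[S_0(L(W)\mid W)]$. A data-dependent bound $\hat L$ is *asymptotically probably approximately correct* (APAC; Qiu et al., 2023) at levels $\alpha,\beta\in(0,1)$ if
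$$\Pr\{\Psi(P_0;\hat L)\ge1-\alpha\}\ge1-\beta-o(1).$$

## 3 Methodology

### 3.1 Bias of the one-step estimator

Let $\lambda_n^T,\lambda_n^C\in\mathcal H$ be fitted hazards, with survival functions $S_n,G_n$. Put $r_n=S_nG_n$ and $d\hat M^a=dN^a-R\lambda_n^a\,dt$. The estimator of Si and Qiu is $P_n\phi_{n,\tau}$, where
$$\phi_{n,\tau}=S_n(L_\tau)\Big\{1-\int_0^{L_\tau}\frac{d\hat M^T}{r_n}\Big\}.$$
Let $\phi_{0,\tau}$ be the same expression at the true hazards. By their Theorem 1, the efficient influence function is $D_\tau=\phi_{0,\tau}-\Psi(P_0;L_\tau)$.

Write $g^a=\lambda_0^a-\lambda_n^a$ and $\xi^a(t)=\exp(-\int_0^tg^a)$. Then
$$E_0[d\hat M^a/r_n\mid W]=\xi^T\xi^Cg^a\,dt,\qquad 1-\xi^a(t)=\int_0^t\xi^ag^a,\qquad S_0=S_n\xi^T.$$
Hence the conditional bias $b_\tau(W)=E_0[\phi_{n,\tau}\mid W]-S_0(L_\tau)$ equals $S_n(L_\tau)\int_0^{L_\tau}\xi^T(1-\xi^C)g^T$. Equivalently,
$$b_\tau=S_n(L_\tau)\iint_{0<s<t\le L_\tau}\xi^C(s)\xi^T(t)\,g^C(s)g^T(t)\,ds\,dt.\tag{1}$$
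An error in the censoring hazard therefore matters only when it is followed by an error in the event hazard.

### 3.2 Estimation of nuisance functions

Besides the two fits, our estimator uses a *library* $f_1,\dots,f_{2^n}\in\mathcal H$. Theorem 1 allows any fits and any library that are independent of the calibration data. The following construction obtains both from two arbitrary learners.

A *reference sample* on an interval $J$ with hazard $f$ consists of independent pairs $(W,X)$. Here $W$ has a known law $\mu$, and $X\in J\cup\{\infty\}$ has conditional hazard $f\,1_J$. A *learner* measurably maps $J$ and such a sample to an element of $\mathcal H$. We are given one learner for each $a\in\{T,C\}$.

**Library.** We use the first $2^n$ terms of an infinite sequence. Its even terms enumerate the step functions in $\mathcal H$ with rational values on rational boxes, which are dense in $(\mathcal H,\|\cdot\|)$. Its odd terms are independent draws from the following scheme.

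1. Choose $a\in\{T,C\}$ and $x\in[0,1)$ uniformly. Choose integers $1\le k'\le k$ with probability $2^{-k-1}$. Set $f\equiv B$.
2. For $i=k',\dots,k$, let $J_i=[0,2^{-i}\lfloor2^ix\rfloor]$ if $a=C$, and $J_i=[2^{-i}(\lfloor2^ix\rfloor+1),1]$ if $a=T$. Run learner $a$ on a reference sample of size $2^i$ on $J_i$ with hazard $f$. Replace $f$ by the output on $J_i$ and by $B$ elsewhere.
3. Return $f$.

**Fits.** For each $a$, use the loss $\ell_{f,J}=\int_J(Rf^2\,dt-2f\,dN^a)$. Split the training set into two parts of size $m$. A *regular interval* is a subinterval of $[0,1]$ whose endpoints are multiples of $1/n$.

1. For each regular $J$, let $\hat f_J$ be the library element $f_j$ that minimizes the mean of $\ell_{f_j,J}$ on the first part plus $40B^2\log(j+1)/m$.
2. Consider all functions obtained by partitioning $[0,1]$ into regular intervals and using any one of these fits on each piece. Let $\lambda_n^a$ minimize the mean of $\ell_{f,[0,1]}$ on the second part plus $100B^2(\log n)/m$ per piece.

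### 3.3 Corrected one-step estimator

The following statistics measure the censoring error before $t$ and the event error after $t$:
$$c^T_\tau(t,O)=S_n(L_\tau)1\{t\le L_\tau\}\int_0^t\frac{d\hat M^C}{r_n},\qquad c^C_\tau(t,O)=S_n(L_\tau)1\{t\le L_\tau\}\int_t^{L_\tau}\frac{d\hat M^T}{r_n}.$$
We choose weights on the risk set that imitate $c^a$, and integrate them against $\hat M^a$. Set
$$V=2B^2e^{4B},\qquad q_j=(\sqrt n+\log j)^{1/2},\qquad L_{i\tau}=L_\tau(W_i),\qquad |h|_t^2=\sum_{i=1}^nh(t,W_i)^2.$$

**Algorithm 1.**

1. Let $x(\tau)=\sum_iL_{i\tau}$. The level sets of $\lfloor x(\tau)\rfloor$ partition $[0,1]$ into at most $n+1$ intervals. Let $\mathcal G$ be the set of their midpoints, and let $[\tau]$ be the midpoint of the one containing $\tau$.
2. Split the calibration set into two equal halves. For each half $I$, each $a\in\{T,C\}$ and each $t\in[0,1]$, minimize $\sum_{i\in I}\max_{\tau\in\mathcal G}v_{i\tau}^2$ subject to
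$$|v_{i\tau}|\le V,\qquad |v_{i\tau}-v_{i\tau'}|\le V\big(|L_{i\tau}-L_{i\tau'}|+|1\{t\le L_{i\tau}\}-1\{t\le L_{i\tau'}\}|\big),\tag{2}$$
$$\Big|\sum_{i\in I}v_{i\tau}R_i(t)h(t,W_i)-\sum_{i\notin I}c^a_\tau(t,O_i)h(t,W_i)\Big|\le4Vq_j|h|_t.\tag{3}$$
The constraints range over $i\in I$, $\tau,\tau'\in\mathcal G$ and $h=f_j-f_{j'}$ with $0\le j'<j\le2^n$, where $f_0:=\lambda_n^a$. Let $v^a_{i\tau}(t)$ be the minimizer of least Euclidean norm, or zero if the program is infeasible.
3. Return
$$\tilde\psi_{n,\tau}=P_n\phi_{n,\tau}-\frac1n\sum_{a\in\{T,C\}}\sum_{i=1}^n\int_0^1v^a_{i[\tau]}(t)\,d\hat M_i^a(t).$$

The term $\sqrt n$ in $q_j$ makes zero weights feasible when the error measured by $c^a$ is below $n^{-1/4}$. This is what switches each correction off.

### 3.4 Confidence lower bound and selection of the LPB

Let $\mathcal T_n\subset[0,1]$ be a finite candidate set, which may depend on the training data. Let $\hat\sigma_{n,\tau}^2$ be the empirical variance of $\phi_{n,\tau}$, and let $z_\beta$ be the upper $\beta$-quantile of $N(0,1)$. We use the selection rule of Si and Qiu with the new estimator:
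$$\hat\tau=\max\big\{\tau\in\mathcal T_n:\ \tilde\psi_{n,\tau'}-z_\beta\hat\sigma_{n,\tau'}/\sqrt n\ge1-\alpha\ \text{ for all }\tau'\in\mathcal T_n\cap[0,\tau]\big\}.$$
The reported bound is $\hat L=L_{\hat\tau}$, or $\hat L\equiv0$ if the set is empty.

## 4 Theoretical guarantee

For $t_*\in[0,1]$, define the windows $J^C=[0,t_*]$ and $J^T=(t_*,1]$. Let
$$e_k^a(t_*)=\min_{1\le j\le2^{2^k}}\|f_j-\lambda_0^a\|_{J^a},\qquad \Gamma_n(t_*)=\sum_{a\in\{T,C\}}\Big\{n^{1/4}\|g^a\|_{J^a}+\sum_{k:\sqrt n\le2^k\le n}2^{k/2}e_k^a(t_*)\Big\}.$$
Our conditions are as follows.

- **B1** (Consistency, at no particular rate). $\|g^T\|+\|g^C\|=o_p(1)$.
- **B2** (Accuracy on complementary windows). $\min_{t_*\in[0,1]}\Gamma_n(t_*)=o_p(1)$.

**Theorem 1** (Sequentially doubly robust efficiency). *Assume B1. If either B2 holds or $\|g^T\|\,\|g^C\|=o_p(n^{-1/2})$, then*
$$\sup_{\tau\in[0,1]}\big|\tilde\psi_{n,\tau}-\Psi(P_0;L_\tau)-P_nD_\tau\big|=o_p(n^{-1/2}).\tag{4}$$

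**Corollary 2** (Training-set conditional validity). *Under the assumptions of Theorem 1, $\hat L$ is APAC. Moreover, for any $\omega_n\to\infty$, with probability tending to one, $\hat L\ge L_\tau$ for every $\tau\in\mathcal T_n$ with $\Psi(P_0;L_\tau)\ge1-\alpha+\omega_n/\sqrt n$.*

Expansion (4) is the conclusion of Theorem 2 of Si and Qiu, and it holds in cases where their estimator fails. For example, let both true hazards equal $f_1\equiv1/2$. Let each fit exceed the truth by $n^{-1/3}$ on its own window, with $t_*=1/2$, and by $1/\log n$ elsewhere. Both fits then converge only logarithmically. By (1), the one-step estimator at $L\equiv1$ has bias of exact order $n^{-1/3}/\log n$, whereas B1 and B2 hold.

We next show that B1 and B2 follow from a condition on the learners. Measure their error by
$$K_J(\lambda,f)=\int\!\!\int_J\{\lambda\log(\lambda/f)-\lambda+f\}\,dt\,d\mu.$$
The integrand lies between $(\lambda-f)^2/(2B)$ and $(\lambda-f)^2/f$. Thus $K_J$ is equivalent to squared $L_2$ error when the hazards are bounded away from zero.

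- **B3** (Learnability on complementary windows). The law of $W$ has a bounded density with respect to $\mu$, and there is a $t_*\in[0,1]$ with the following property. For each $a$, when learner $a$ receives a reference sample of size $m$ on $J$ with hazard $\lambda_0^a$, its output $f$ satisfies $K_J(\lambda_0^a,f)=o_p(m^{-1/2}/\log m)$, uniformly over intervals $J\subset J^a$.

**Theorem 3.** *Use the fits of Section 3.2.*

*(a) Suppose that the library is the initial segment of a sequence that is dense in $\mathcal H$, and that for some $t_*$, $e_k^a(t_*)=o(2^{-k/2}/k)$ for both $a$. Then B1 and B2 hold.*

*(b) Under B3, the library of Section 3.2 satisfies the hypothesis of (a) almost surely. Hence B3 implies (4) and the conclusions of Corollary 2.*

B3 requires nothing of either learner outside its window. The cases $t_*=0$ and $t_*=1$ give ordinary double robustness. Part (a) also applies, for any covariate law, if each hazard agrees on its window with a member of a known subclass of $\mathcal H$ whose supremum-norm entropy is $O(\epsilon^{-\gamma})$ with $\gamma<2$. One then interleaves successively finer nets with the dense sequence.

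The last theorem shows that neither the rate nor the order of the windows in B3 can be relaxed.

**Theorem 4** (Sharpness). *Let $I_C,I_T\subset[0,1]$ be disjoint non-empty open intervals with $I_C$ to the left of $I_T$, and let $\eta\in(0,1)$. There are two learners and a family $\mathcal P$ of laws satisfying Conditions 1 and 2 with the following properties.*

1. *Under every $P\in\mathcal P$, $W\sim\mu=\mathrm{Unif}[0,1]$, the censoring hazard vanishes outside $I_C$, and the event hazard vanishes outside $I_T$.*
2. *At every $P\in\mathcal P$, uniformly over intervals $J$, the event learner has $K_J$-error $O_p(m^{-1/2}/\log m)$ and the censoring learner has $K_J$-error $O_p(m^{-(1-\eta)/2})$.*
3. *For every sequence of estimators $\hat\psi_n$ based on $n$ observations, there is a fixed $P\in\mathcal P$ at which $\sqrt n\{\hat\psi_n-\Psi(P;1)\}$ has no centered normal limit. In particular, no estimator satisfies (4) throughout $\mathcal P$.*

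To see what this says about the order, suppose that the two hazards are unrestricted on open sets of times $U_C$ and $U_T$, and learnable elsewhere. If no point of $U_C$ precedes a point of $U_T$, then some $t_*$ separates the two sets and Theorem 3 applies. Otherwise, Theorem 4 shows that efficiency can be unattainable even when both hazards are known exactly outside these sets.

## 5 Discussion

Efficient calibration of an LPB does not require a small cross integrated error. It requires that, of any censoring hazard and any later event hazard, at least one be learnable.

Three limitations should be stated. First, we assume bounded true and fitted hazards, which Si and Qiu do not, and our theorem does not cover every case of their Condition A4. For a common family $L_\tau$, the smaller of their bound and ours is APAC under either set of assumptions. Second, our guarantees are asymptotic at a fixed $P_0$, as theirs are. Third, the library has exponential size, and we make no claim of practical computability.

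It would be useful to solve Algorithm 1 efficiently for structured libraries, and to let the unknown switching time depend on the covariates.

## A Proof of theoretical results

### A.1 Efficiency and validity

Here $\lesssim$ hides constants that depend only on $B$. Let $\mathcal F$ be the $\sigma$-field generated by the training data, the fits and the library. Let $t_*$ be the smallest minimizer of the continuous function $\Gamma_n$; it is $\mathcal F$-measurable. Write $\|\cdot\|_{n,J}$ and $\|\cdot\|_n$ for the norms with $P_n$ in place of $P_0$, and set
$$F^a(w)=\int_0^1|g^a(t,w)|\,dt,\qquad H(w)=\sum_a\int_{J^a}|g^a(t,w)|\,dt.$$
Since $E[P_nH^2\mid\mathcal F]\le n^{-1/2}\Gamma_n(t_*)^2$, Condition B2 implies
$$P_nH^2=o_p(n^{-1/2}).\tag{5}$$
The conditional means of $c^T_\tau$ and $c_\tau^C$ given $W$ are
$$\bar c^T_\tau(t)=S_n(L_\tau)1\{t\le L_\tau\}\int_0^t\xi^T\xi^Cg^C,\qquad \bar c^C_\tau(t)=S_n(L_\tau)1\{t\le L_\tau\}\int_t^{L_\tau}\xi^T\xi^Cg^T.\tag{6}$$
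Note that $\xi^T\xi^C\le e^{2B}$, $|g^a|\le B$ and $|c^a_\tau|\le V$.

**Lemma 5.** *For every $\tau$ and $w$, $\big|b_\tau-\sum_a\int_{J^a}\bar c^a_\tau g^a\,dt\big|\lesssim H^2$.*

*Proof.* By (1) and (6), the difference is $S_n(L_\tau)$ times the integral over $0<s<t\le L_\tau$ of
$$g^C(s)g^T(t)\Big[\xi^C(s)\xi^T(t)-1\{t>t_*\}\xi^C(s)\xi^T(s)-1\{s\le t_*\}\xi^C(t)\xi^T(t)\Big].$$
We split this domain into three regions.

- If $s<t\le t_*$, the bracket is $\xi^T(t)\{\xi^C(s)-\xi^C(t)\}$, which is $O(H)$. Also $\int_0^{t_*}|g^C|\le H$.
- If $t_*<s<t$, the bracket is $\xi^C(s)\{\xi^T(t)-\xi^T(s)\}$, which is $O(H)$. Also $\int_{t_*}^1|g^T|\le H$.
- If $s\le t_*<t$, the bracket is bounded, and $|g^C(s)g^T(t)|$ integrates to at most $H^2$.

Each region contributes $O(H^2)$. ∎

**Lemma 6.** *There is a random set $\mathcal E\subset[0,1]$ whose Lebesgue measure satisfies $E|\mathcal E|\lesssim ne^{-4\sqrt n}$, such that the following hold for $t\notin\mathcal E$.*

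*(a) All four programs in Algorithm 1 are feasible. Moreover, $\sum_i\max_\tau v^T_{i\tau}(t)^2\lesssim\sum_iF^C(W_i)^2$, and likewise with $T$ and $C$ interchanged.*

*(b) If $P_nH^2\le n^{-1/2}$ and $t\notin J^a$, then $v^a_{i\tau}(t)=0$ for all $i$ and $\tau$.*

*Proof.* Consider the oracle weights $v^*_{i\tau}=\bar c^a_\tau(t,W_i)/r_0(t\mid W_i)$. By (6), each is $1\{t\le L_{i\tau}\}$ times a function of $L_{i\tau}$ whose absolute value and Lipschitz constant are at most $V$. So they satisfy (2).

Fix $t,a,I$ and $h=f_j-f_{j'}$. Pair each $i\in I$ with a distinct $i'\notin I$. Condition on $\mathcal F$ and on the unordered pairs $\{W_i,W_{i'}\}$, which fixes $\mathcal G$ and $|h|_t$. For $\tau\in\mathcal G$, the variables
$$U_i=v^*_{i\tau}R_i(t)h(t,W_i)-c^a_\tau(t,O_{i'})h(t,W_{i'})$$
are then independent. Given the ordered pair, $U_i$ has mean $(\bar c^a_\tau h)(t,W_i)-(\bar c^a_\tau h)(t,W_{i'})$. The two orders are equally likely, so $U_i$ is centered. Also $U_i^2\le2V^2\{h(t,W_i)^2+h(t,W_{i'})^2\}$. By Hoeffding's inequality, $v^*$ violates (3) with probability at most $2e^{-4q_j^2}$.

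Next condition on $\mathcal F$ and all the covariates. Hoeffding's inequality shows that
$$\Big|\sum_{i\notin I}\{c^a_\tau(t,O_i)-\bar c^a_\tau(t,W_i)\}h(t,W_i)\Big|\le3Vq_j|h|_t\tag{7}$$
also fails with probability at most $2e^{-4q_j^2}$.

Let $\mathcal E$ be the set of times at which either failure occurs for some $a,I,\tau,j,j'$. For each $t$,
$$\Pr(t\in\mathcal E)\lesssim n\sum_{j\ge1}j\cdot j^{-4}e^{-4\sqrt n},$$
and Fubini's theorem gives the bound on $E|\mathcal E|$.

For $t\notin\mathcal E$, the weights $v^*$ are feasible. They are bounded by $e^{4B}F^C(W_i)$ when $a=T$, and by $e^{4B}F^T(W_i)$ when $a=C$. Minimality of $v^a$ gives (a).

If $t\notin J^a$, the integral defining $\bar c^a_\tau(t)$ in (6) runs within the other window, so $|\bar c^a_\tau(t)|\le e^{2B}H$. When $P_nH^2\le n^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\notin I}(\bar c^a_\tau h)(t,W_i)\Big|\le e^{2B}n^{1/4}|h|_t\le Vq_j|h|_t.$$
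Together with (7), this shows that zero is feasible. It is then the unique minimizer, which proves (b). ∎

**Lemma 7.** *Under B1, for each $a$,*
$$\max_{\tau\in\mathcal G}\Big|n^{-1/2}\sum_{i=1}^n\int_0^1v^a_{i\tau}\,dM_i^a\Big|=o_p(1).$$

*Proof.* It suffices to treat the sum $X_\tau$ over one half $I$. Use the filtration that reveals $\mathcal F$, all covariates and all observations outside $I$ at time zero, and then follows the counting processes in $I$. The weights at time $t$ are a Borel function of $t$, the time-zero information and $(R_i(t))_{i\in I}$. They are therefore predictable. The martingales $M_i^a$, $i\in I$, almost surely have no common jumps.

By (2) and the monotonicity of $L_\tau$, the martingale ending at $X_\tau-X_{\tau'}$ has jumps at most $2V/\sqrt n$ and predictable variation $\lesssim|x(\tau)-x(\tau')|/n$.

A martingale that starts at zero, with jumps at most $K$ and predictable variation at most $s^2$, exceeds $y$ with probability at most $\exp\{-y^2/(2s^2+2Ky)\}$ (van de Geer, 1995, Lemma 2.1). By a union bound and integration, the expected maximum absolute value of $d$ such martingales at time $1$ is $\lesssim s\sqrt{\log(1+d)}+K\log(1+d)$.

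At level $l$, group the points of $\mathcal G$ by the value of $\lfloor2^lx(\tau)/n\rfloor$, and represent each of the at most $2^l+1$ groups by its smallest point. These groups are nested and known at time zero. Link each $\tau$ to its representatives at levels $\lceil\log_2n\rceil,\dots,l_0$. The expected maxima of the increments sum to at most a constant times
$$\sum_{l=l_0}^{\lceil\log_2n\rceil}\Big\{2^{-l/2}\sqrt{l+1}+\frac{l+1}{\sqrt n}\Big\}\lesssim2^{-l_0/3}+\frac{\log^2n}{\sqrt n}.$$
The expected maximum of $X_\tau^2$ over the level-$l_0$ representatives is at most
$$(2^{l_0}+1)\,B\,E\Big[\frac1n\sum_i\int_0^1\max_\tau v^a_{i\tau}(t)^2\,dt\Big].$$
This tends to zero by Lemma 6(a), B1 and bounded convergence. Let $n\to\infty$ and then $l_0\to\infty$. ∎

**Lemma 8.** *Let $\zeta(y,o)$, $y\in[0,1]$, be determined by $\mathcal F$. Suppose that $|\zeta(0,o)|$ plus the total variation of $\zeta(\cdot,o)$ is at most $F(o)$. Then*
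$$E\Big[\sup_\tau\big|(P_n-P_0)\,\zeta(L_\tau(W),O)\big|\ \Big|\ \mathcal F\Big]\lesssim(P_0F^2/n)^{1/2}.$$

*Proof.* Write $\zeta$ as the difference of two functions that are non-decreasing in $y$ and bounded by $F$. Each yields a pointwise ordered class indexed by $\tau$, whose subgraphs cannot shatter two points. A VC-subgraph class with envelope $F$ satisfies the displayed bound, with a constant depending only on its index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). ∎

**Proof of Theorem 1.** Since $\Psi(P_0;L_\tau)+P_nD_\tau=P_n\phi_{0,\tau}$, we compare $\tilde\psi_{n,\tau}$ with $P_n\phi_{0,\tau}$.

*Step 1: reduction to a drift term.* As a function of $y=L_\tau(W)$, $\phi_{n,\tau}$ is the product of $S_n(y)$ and
$$1-\frac{\Delta1\{Y\le y\}}{r_n(Y)}+\int_0^{y\wedge Y}\frac{\lambda_n^T}{r_n}\,dt.$$
Both factors have total variation $\lesssim1$. Each differs from its true counterpart by a function that vanishes at zero and has total variation $\lesssim F^T+F^C$. The same bound therefore holds for $\phi_{n,\tau}-\phi_{0,\tau}$, and by (1) it holds for $b_\tau$. Since $\phi_{n,\tau}-\phi_{0,\tau}-b_\tau$ has mean zero, Lemma 8 and B1 give
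$$\sup_\tau|P_n(\phi_{n,\tau}-\phi_{0,\tau}-b_\tau)|=o_p(n^{-1/2}).$$
By (1), $b_\tau$ is Lipschitz in $L_\tau$. Hence $|P_nb_\tau-P_nb_{[\tau]}|\lesssim|x(\tau)-x([\tau])|/n\le1/n$. Now substitute $d\hat M^a=dM^a+Rg^a\,dt$ in the correction and apply Lemma 7. It remains to prove
$$\max_{\tau\in\mathcal G}|Q_\tau-P_nb_\tau|=o_p(n^{-1/2}),\qquad Q_\tau=\frac1n\sum_a\sum_i\int_0^1v^a_{i\tau}(t)R_i(t)g^a(t,W_i)\,dt.\tag{8}$$

*Step 2: the product condition.* Lemma 6(a), (1) and the Cauchy–Schwarz inequality give
$$\max_\tau\{|Q_\tau|+|P_nb_\tau|\}\lesssim\|g^T\|_n\|g^C\|_n+|\mathcal E|.$$
By Markov's inequality given $\mathcal F$, $\|g^a\|_n=O_p(\|g^a\|)$. This proves (8) under the product condition.

*Step 3: chaining under B2.* Fix $a$ and define the linear functional
$$Z_\tau(h)=\frac1n\int_{J^a\setminus\mathcal E}\sum_{i=1}^n\{v^a_{i\tau}(t)R_i(t)-c^a_\tau(t,O_i)\}h(t,W_i)\,dt.$$
Adding (3) over the two halves and integrating gives
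$$|Z_\tau(h)|\le8Vq_jn^{-1/2}\|h\|_{n,J^a}\qquad\text{for }h=\pm(f_j-f_{j'}),\ j'<j.$$
For every $h$, we also have $|Z_\tau(h)|\le2V\|h\|_{n,J^a}$.

Let $k_0$ and $k_1$ be the first and last $k$ with $\sqrt n\le2^k\le n$. Let $f_{(k)}$ attain $e^a_k(t_*)$. Then
$$g^a=(f_{(k_0)}-f_0)+\sum_{k=k_0+1}^{k_1}(f_{(k)}-f_{(k-1)})+(\lambda_0^a-f_{(k_1)}).$$
For the link at level $k$, the first bound applies with $q_j^2\le2^{k+1}$. For the final term, use the second bound and $n<2^{k_1+1}$. Since $E[\|h\|_{n,J}\mid\mathcal F]\le\|h\|_J$ and $2^{k_0}<2\sqrt n$, the triangle inequality yields
$$E\Big[\max_\tau|Z_\tau(g^a)|\ \Big|\ \mathcal F\Big]\lesssim n^{-1/2}\Gamma_n(t_*)=o_p(n^{-1/2}).$$

*Step 4: conclusion.* By (5) and Lemma 6(b), with probability tending to one $v^a$ vanishes outside $J^a\cup\mathcal E$. Times in $\mathcal E$ contribute $O(|\mathcal E|)$. Step 3 therefore gives, uniformly over $\mathcal G$,
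$$Q_\tau=P_n\sum_a\int_{J^a}c^a_\tau g^a\,dt+o_p(n^{-1/2}).$$
Given $\mathcal F$ and the covariates, the variables $\sum_a\int_{J^a}(c^a_\tau-\bar c^a_\tau)g^a\,dt$ are independent across subjects, centered, and bounded by $2VH(W_i)$. By Hoeffding's inequality and a union bound over $\mathcal G$, replacing $c^a_\tau$ by $\bar c^a_\tau$ costs $O_p\{(P_nH^2\cdot\log n/n)^{1/2}\}$. By Lemma 5, the resulting average is within $O(P_nH^2)$ of $P_nb_\tau$. Both errors are $o_p(n^{-1/2})$ by (5), which proves (8). ∎

**Proof of Corollary 2.** Write $\Psi_\tau=\Psi(P_0;L_\tau)$, so that $\Psi_\tau\ge e^{-B}$. The martingale isometry and $r_0\le S_0$ give
$$P_0D_\tau^2=\operatorname{Var}S_0(L_\tau)+E_0\Big[S_0(L_\tau)^2\int_0^{L_\tau}\frac{\lambda_0^T}{r_0}\,dt\Big]\ge\Psi_\tau(1-\Psi_\tau).$$
Let $\tau^\circ$ be the smallest candidate with $\Psi_\tau<1-\alpha$. If there is none, undercoverage is impossible. Otherwise $\tau^\circ$ is $\mathcal F$-measurable and $P_0D_{\tau^\circ}^2\ge\alpha e^{-B}$. Undercoverage forces $\hat\tau\ge\tau^\circ$, and hence
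$$\sqrt n(\tilde\psi_{n,\tau^\circ}-\Psi_{\tau^\circ})>z_\beta\hat\sigma_{n,\tau^\circ}.$$
The functions $\phi_{0,\tau}$ are uniformly bounded and $|\phi_{n,\tau}-\phi_{0,\tau}|\lesssim F^T+F^C$. So $\hat\sigma^2_{n,\tau^\circ}-P_0D^2_{\tau^\circ}=o_p(1)$. By (4) and the Berry–Esseen theorem given $\mathcal F$, the last event has probability at most $\beta+o(1)$.

Finally, (4) and Lemma 8 give $\sup_\tau|\tilde\psi_{n,\tau}-\Psi_\tau|=O_p(n^{-1/2})$. The second claim follows because $\hat\sigma_{n,\tau}$ is bounded and $\Psi_\tau$ is non-increasing. ∎

### A.2 Construction of the fits and the library

We begin with a standard penalized least squares argument (compare Barron et al., 1999). Let a counting process have at most one jump and intensity $R\lambda$ on $J$, where $\lambda\in\mathcal H$ and $E[R(t)\mid W]\ge e^{-2B}$. Let $M$ be its martingale. For $f\in\mathcal H$, put
$$X_{f,J}=\ell_{f,J}-\ell_{\lambda,J}=\int_JR(f-\lambda)^2\,dt-2\int_J(f-\lambda)\,dM.$$
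Its mean $d_J(f)^2$ lies between $e^{-2B}\|f-\lambda\|_J^2$ and $\|f-\lambda\|_J^2$. Let $\bar X_{f,J}$ be its average over $m$ independent observations.

**Lemma 9.** *For $y>0$,*
$$\Pr\{\bar X_{f,J}\le d_J(f)^2/2-20B^2y/m\}\le e^{-y},\qquad E|\bar X_{f,J}|\lesssim d_J(f)^2+1/m.\tag{9}$$
*Consequently, the minimizer $\hat f$ of $\bar X_{f_j,J}+40B^2\log(j+1)/m$ over a fixed finite list satisfies*
$$\|\hat f-\lambda\|_J^2=O_p\Big(\min_j\big\{\|f_j-\lambda\|_J^2+\log(j+1)/m\big\}\Big),$$
*uniformly in the list and in $J$.*

*Proof.* Drop the subscripts. We have $|X|\le3B^2$ and $EX^2\le2B^2d^2+8Bd^2\le10B^2d^2$. This gives the second part of (9). With $\theta=1/(20B^2)$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $Ee^{-\theta X}\le e^{-\theta d^2/2}$. Markov's inequality gives the first part.

Apply the first part to each $f_j$ with $y+2\log(j+1)$ in place of $y$. With probability at least $1-e^{-y}$, for every $j$,
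$$d_J(\hat f)^2/2\le\bar X_{f_j,J}+40B^2\log(j+1)/m+20B^2y/m.$$
The second part of (9) finishes the proof. ∎

**Proof of Theorem 3(a).** Fix $a$ and condition on the first part of the training set. Let $\nu=100B^2(\log n)/m$. There are at most $n^2$ first-stage fits and at most $n^2$ regular intervals. By (9), with probability at least $1-1/n$, every such fit $f$ and interval $J'$ satisfy $\bar X_{f,J'}+\nu\ge d_{J'}(f)^2/2$.

Let $J$ be regular, and suppose that it overlaps $b$ pieces of $\lambda_n^a$. Replacing $\lambda_n^a$ by $\hat f_J$ on $J$ replaces these $b$ pieces by at most three. The loss is additive over time, so minimality gives
$$d_J(\lambda_n^a)^2/2\le\bar X_{\lambda_n^a,J}+b\nu\le\bar X_{\hat f_J,J}+3\nu.$$
Any interval can be made regular by removing a set of length at most $2/n$. Lemma 9 therefore yields, for every fixed interval $J$,
$$\|g^a\|_J^2=O_p\Big(\min_{1\le j\le2^n}\big\{\|f_j-\lambda_0^a\|_J^2+\log(nj)/n\big\}\Big).$$
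Taking $J=[0,1]$ and using density gives B1. Taking $J=J^a$ and comparing with the element attaining $e_k^a(t_*)$ for $2^k\asymp\sqrt n/\log n$ gives $\|g^a\|^2_{J^a}=o_p(n^{-1/2})$. The sum over $k$ in $\Gamma_n(t_*)$ has $O(\log n)$ terms, which are uniformly $o(1/\log n)$. Thus B2 holds. ∎

**Proof of Theorem 3(b).** Fix $a$. Suppose that $x$ falls in the dyadic cell of length $2^{-k}$ containing $t_*$ (the last cell if $t_*=1$). Then, for $i\le k$, $J_i\subset J^a$ up to an endpoint, and $|J^a\setminus J_i|\le2^{-i}$. Setting a fit equal to $B$ outside $J_i$ adds at most $B2^{-i}$ to its loss on $J^a$.

By B3, there are therefore a fixed $k'$ and numbers $\rho_i=o(2^{-i/2}/i)$ with the following property for $i\ge k'$. If step $i$ of the scheme used the true hazard, its output would satisfy $K_{J^a}(\lambda_0^a,f)\le\rho_i$ with probability at least $1/2$. Call this event success, and put $\rho_{k'-1}=B$ to cover the starting value.

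For laws $P,Q$ and an event $A$, data processing gives $\mathrm{KL}(P\|Q)\ge P(A)\log\{1/Q(A)\}-\log2$. So $P(A)\ge1/2$ implies $Q(A)\ge e^{-2\mathrm{KL}(P\|Q)}/4$.

The divergence between single reference observations on $J$ with hazards $\lambda$ and $f$ is the integral defining $K_J(\lambda,f)$, weighted by $\Pr_\lambda(X\ge t\mid W)\le1$. Hence, given success at step $i-1$, the actual step $i$ succeeds with probability at least $\exp(-2^{i+1}\rho_{i-1})/4$.

The right $a$, cell, $k'$ and $k$ are chosen with probability $2^{-2k-2}$. One draw thus satisfies $K_{J^a}(\lambda_0^a,f)\le\rho_k$ with probability at least $e^{-h_k}$, where
$$h_k=O(k)+\sum_{i=k'}^k2^{i+1}\rho_{i-1}=o(2^{k/2}/k).$$
The first $\lceil ke^{h_k}\rceil$ draws all fail with probability at most $e^{-k}$. By the Borel–Cantelli lemma and the bounded density of $W$, almost surely there are indices $j_k$ with
$$\log j_k=o(2^{k/2}/k),\qquad\|f_{j_k}-\lambda_0^a\|^2_{J^a}=o(2^{-k/2}/k).$$
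Given $l$, take $k=\lfloor2l+2\log_2l\rfloor$. Then $j_k\le2^{2^l}$ for large $l$, and so $e_l^a(t_*)^2=o(2^{-l}/l^2)$. ∎

### A.3 Sharpness

The proof uses a multiscale mixture of correlated perturbations, in the spirit of Robins et al. (2009). The passage to one fixed law follows a classical pattern (compare Birgé, 1986).

**Proof of Theorem 4.** *Step 1: the family.* Let $c_*=\min(|I_C|,|I_T|)/4$. Consider functions $\pi,p$ on $[0,1]$ such that $1-\pi$ and $p$ take values in $[c_*/2,2c_*]$. Given $W=w$, let $C$ be uniform on $I_C$ with probability $1-\pi(w)$, and equal to $3$ otherwise. Independently, let $T$ be uniform on $I_T$ with probability $p(w)$, and equal to $2$ otherwise.

On their own intervals, the two hazards are at most $1$, are bounded away from zero, and are Lipschitz functions of $\pi$ and $p$ respectively. We have $\Psi(P;1)=1-\int p$. An observation consists of $W$, a category with conditional probabilities $(1-\pi,\ \pi p,\ \pi(1-p))$, and a time whose law given the category does not involve $(\pi,p)$.

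Arrange the binary digits of $W$ as an array of independent signs $\chi_{k,j}$, $k,j\ge1$. The *block* for $n=4^l$ uses the rows $l<k\le(1+\eta)l$, with
$$m_k=2^{2^k},\qquad u_k=c_02^{k/2-l},\qquad\epsilon_k=c_02^{-k/2}/k,\qquad\theta_n=\sum_ku_k\epsilon_k.$$
The constant $c_0>0$ is chosen below. Note that
$$\epsilon_k\le u_k,\qquad\sum_ku_k\to0,\qquad\sqrt n\,\theta_n\to c_0^2\log(1+\eta)>0.\tag{10}$$
Adding this block with indices $\mathbf j=(j_k)$, $j_k\le m_k$, replaces $(\pi,p)$ by
$$\pi_{\mathbf j}=\pi\prod_k(1+u_k\chi_{k,j_k}),\qquad p_{\mathbf j}=p-\theta_n+\sum_k\epsilon_k\chi_{k,j_k}.$$
This raises $\Psi$ by $\theta_n$. Let $\mathcal P$ contain all laws obtained from $(\pi,p)=(1-c_*,c_*)$ by adding at most countably many blocks, with disjoint rows and total $\sum u_k\le c_*/10$. Every such law respects the required ranges.

*Step 2: the learners.* Delete the sign terms in rows above $K$, and round the total shift in $p$ down to a multiple of $2^{-K}$. This changes $p$ uniformly by $O(2^{-K/2}/K)$. Since $u_k\le c_02^{k/2-k/(1+\eta)}$, it changes $\pi$ by $O(2^{K/2-K/(1+\eta)})$.

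The number of truncated pairs is at most $(2^K+1)\prod_{k\le K}(1+km_k)$, whose logarithm is $O(2^K)$. Apply the estimator of Lemma 9 to the corresponding hazards, using the reference sample. For the event hazard, take $2^K\asymp\sqrt m/\log m$, which gives squared error $O_p(m^{-1/2}/\log m)$. For the censoring hazard, take $2^K\asymp m^{(1+\eta)/2}$, which gives $O_p(m^{-(1-\eta)/2})$. True and fitted hazards vanish together outside their interval and are bounded below inside it. So these rates also hold for $K_J$.

*Step 3: a new block is undetectable.* Let $P\in\mathcal P$ have finitely many blocks, and let $P_{\mathbf j}\in\mathcal P$ result from adding the block for $n$ in unused rows. Let $U$ consist of the category and all digits outside these rows. Under $P$, the signs in the new rows are independent of $U$.

The likelihood ratio $Z_{\mathbf j}=dP_{\mathbf j}/dP$ is one fixed function of $U$ and $(\chi_{k,j_k})_k$. Averaging over the new signs sends $\pi_{\mathbf j}$ to $\pi$, and sends $\pi_{\mathbf j}p_{\mathbf j}$ to $\pi(p-\theta_n+\sum_ku_k\epsilon_k)=\pi p$. Hence $E_P[Z_{\mathbf j}\mid U]=1$. Flipping $\chi_{k,j_k}$ changes $Z_{\mathbf j}$ by $O(u_k)$, with a constant depending only on $c_*$.

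Given $U$ and the signs that $\mathbf j$ and $\mathbf j'$ share, $Z_{\mathbf j}$ and $Z_{\mathbf j'}$ are independent with a common mean. Apply the Efron–Stein inequality to this mean, conditionally on $U$. It gives
$$E_P[Z_{\mathbf j}Z_{\mathbf j'}]\le1+A\sum_{k:j_k=j'_k}u_k^2,$$
where $A$ depends only on $c_*$. Choose $c_0$ so that $2Ac_0^2=\log2$. Then $\exp(Anu_k^2)=m_k^{1/2}$. The uniform mixture $\bar P$ of the laws $P_{\mathbf j}^n$ therefore satisfies
$$E_{P^n}\big[(d\bar P/dP^n)^2\big]\le\prod_k(1+m_k^{-1/2})\to1.$$
Thus the total variation distance between $\bar P$ and $P^n$ tends to zero.

*Step 4: one fixed law.* Suppose that $\sqrt n\{\hat\psi_n-\Psi(P;1)\}$ has a centered normal limit at every $P\in\mathcal P$. Let $P^{(1)}$ have no blocks, and let $n_0=1$. Given $P^{(s)}$, choose a power of four $n_s>n_{s-1}$ so large that the following hold.

- Its block uses new rows and has $\sum u_k\le2^{-s}c_*/(10n_{s-1}^2)$.
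- The total variation distance in Step 3 is at most $1/s$.
- The event $A_s=\{\hat\psi_{n_s}\le\Psi(P^{(s)};1)+\theta_{n_s}/2\}$ has probability at least $1/2-1/s$ under $P^{(s)}$.

By averaging, some choice of $\mathbf j$ gives $A_s$ probability at least $1/2-2/s$. Call that law $P^{(s+1)}$.

Let $P^{(\infty)}\in\mathcal P$ contain all the chosen blocks. Its functions $(\pi,p)$ are uniformly within $O(n_s^{-2})$ of those of $P^{(s+1)}$. So $A_s$ has probability at least $1/2-o(1)$ under $P^{(\infty)}$. Also $\Psi(P^{(\infty)};1)\ge\Psi(P^{(s)};1)+\theta_{n_s}$. Therefore, under $P^{(\infty)}$,
$$\Pr\big[\sqrt{n_s}\{\hat\psi_{n_s}-\Psi(P^{(\infty)};1)\}\le-\sqrt{n_s}\,\theta_{n_s}/2\big]\ge1/2-o(1).$$
By (10), this contradicts a centered normal limit at $P^{(\infty)}$. ∎
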